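# RANDOMIZED COMPLEMENTARY PIVOTING FOR STRONGLY MONOTONE COMPLEMENTARITY PROBLEMS: NEARLY TIGHT WORST-CASE BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract** Lemke's algorithm is a standard solver for the linear subproblems of Newton methods for the nonlinear complementarity problem. We study it on arbitrary, unperturbed linear complementarity problems of order $n$ whose matrix is positive definite, not necessarily symmetric, with condition number at most $\kappa$. Every covering vector fixed in advance requires exponentially many pivots in the worst case, for each fixed $\kappa>1$. If the covering vector is drawn from a simple product distribution, the worst-case expected number of pivots is at most $n^2\sqrt{\kappa\min(n,\kappa)}$, up to factors polylogarithmic in $n\kappa$. This order is attained whenever $n$ and $\kappa$ exceed a fixed power of $\log(n\kappa)$. Symmetric problems obey the smaller bound $n^2\sqrt\kappa$, and a prescribed relative accuracy saves a factor $n$. A restarted version, which uses a bound on $\kappa$, finds the exact solution from any complementary basis within a factor $O(\kappa^3\log^2(n\kappa))$ of the least possible number of pivots, in expectation. The results apply to the subproblems of the damped Newton method for strongly monotone nonlinear problems.

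## 1. Introduction

Given an $n\times n$ matrix $M$ and a vector $q\in R^n$, the linear complementarity problem LCP$(q,M)$ asks for $z$ and $w$ satisfying

$$w=q+Mz,\qquad z\ge0,\qquad w\ge0,\qquad z^Tw=0. \tag{1}$$

Newton's method for a nonlinear complementarity problem solves one such problem per iteration. If the nonlinear mapping is strongly monotone, then $M$ is positive definite, although it need not be symmetric. Let $\mu>0$ be the least eigenvalue of $(M+M^T)/2$. We define the *condition number* and the *degree of asymmetry* by

$$\kappa=\frac{\|M\|}{\mu},\qquad \rho=\frac{\|M-M^T\|}{2\mu}\le\kappa .$$

The classical method for (1) is Lemke's algorithm [14], whose only parameter is a positive *covering vector* $d$. Murty [15] and Fathi [10] gave examples on which it takes exponentially many pivots. Linear bounds are known for special classes, such as matrices with a known $n$-step vector [16] and K-matrices [11]; a recent bound of this kind for absolute value equations appears in [7]. Quadratic average-case bounds are known for lexicographic covering vectors and sign-invariant random data [1, 20]. For the simplex method there are polynomial bounds when the data are randomly perturbed [3, 4, 12, 17], and when all normal cones are wide [9].

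Taji and Fukushima [18] used Lemke's algorithm inside a globally convergent Newton method for strongly monotone problems. They varied the size and the asymmetry of their test problems, and observed pivot counts proportional to $n$. They also identified the need to start every subproblem from scratch as a cause of high running time. Their observations raise three questions. Does strong monotonicity alone control the number of pivots? What does asymmetry cost? How much can a warm start save?

In this paper we answer these questions for arbitrary data $M$ and $q$. Only the covering vector is random, and its distribution is given in (2) below. The following table omits factors polylogarithmic in $n\kappa$.

| Expected number of pivots | symmetric $M$ | general $M$ |
|---|---|---|
| relative accuracy $\varepsilon$ | $\le n\sqrt\kappa\,\log(2/\varepsilon)$ | $\le n\sqrt{\kappa\min(n,\kappa)}\,\log(2/\varepsilon)$ |
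| exact solution | $\le n^2\sqrt\kappa$ | $\le n^2\sqrt{\kappa\min(n,\kappa)}$ |

These bounds (Theorem 1) do not depend on $q$, on the bit length of the data, or on strict complementarity. The last entry is tight, up to the omitted factors, when $n$ and $\kappa$ exceed a fixed power of $\log(n\kappa)$ (Theorem 3). In that range asymmetry provably changes the order of the worst case. Randomization is indispensable (Theorem 4), and no distribution of $d$ that is independent of the data lowers the exponent $1/2$ of $\kappa$ (Theorem 5). Finally, if the starting basis is wrong in $h$ indices, a restarted version needs $O(h\kappa^3\log^2(n\kappa))$ expected pivots (Theorem 2), whereas every pivoting method needs at least $h$.

Several ingredients come from earlier work. Kelner and Spielman [12] bound the crossings of a randomly shifted constraint by a path length. Dadush and Hähnle [9] bound the number of cones met by a randomly shifted segment in terms of their width, which already suggests some polynomial bound in $n$ and $\kappa$. Exponential noise and the separation of consecutive vertices are used for linear programs in [3, 4], and Proposition 2 adapts that idea. Lemma 4 and Algorithm 2 follow the principle of Tardos [19] that a large variable has a known status. The sparsity estimate in Proposition 1 resembles those for the Lasso [6]. The lower bounds use repeated folding, as in [5], and norm-preserving sorting gates, as in [2].

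## 2. Equivalent parametric problem

In this section we express the number of pivots through a parametric problem and estimate its expectation.

Throughout, $n\ge2$, $M$ is positive definite, and $\|\cdot\|$ is the Euclidean or spectral norm. We write $x^-=\max(0,-x)$ componentwise. The vector $x_T$ agrees with $x$ on the index set $T$ and vanishes elsewhere, and $\bar T$ is the complement of $T$. The solution of (1) is $(z^*,w^*)$. The letters $c$ and $C$ denote positive absolute constants, which we do not optimize. Put

$$\lambda=\ln(2n),\qquad \Lambda=\log_2(2n\kappa),\qquad R=9\kappa\sqrt n .$$

Multiplying $M$ by a positive number changes none of the bases below. In Sections 2 and 3 we therefore assume $\|M\|=1$, so that $\mu=1/\kappa$.

The components of the random covering vector $d$ are independent, with density

$$f_0(s)=\frac{f(s)}{1-e^{-\lambda}}\quad(1\le s\le3),\qquad\text{where}\quad f(s)=\frac\lambda2e^{-\lambda|s-2|}, \tag{2}$$

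and $f_0=0$ elsewhere. Since $(1-e^{-\lambda})^n\ge1/2$, we have

$$\prod_jf_0(d_j)\le2\prod_jf(d_j). \tag{3}$$

A complementary basis is identified with the set $\alpha$ of indices for which $z_j$ is basic. For $r\in R^n$, let $z^\alpha(r)$ be the vector supported on $\alpha$ such that $w^\alpha(r)=r+Mz^\alpha(r)$ vanishes on $\alpha$. We call a number $\chi\ge1$ *admissible* for $M$ if, for all $x$ and all $b\ge0$,

$$x^TMx\le b\|x\|\quad\Longrightarrow\quad\|Mx\|\le\chi b .$$

**Lemma 1** *The numbers $\kappa$ and $\sqrt\kappa+\rho$ are admissible. For every admissible $\chi$,*

$$\|Mz^\alpha(r)\|\le\chi\|r_\alpha\|. \tag{4}$$

**Proof.** If $x^TMx\le b\|x\|$, then $\|x\|\le\kappa b$ and $x^TMx\le\kappa b^2$. The first inequality shows that $\kappa$ is admissible. Let $S$ and $K$ be the symmetric and skew parts of $M$. Then $\|Sx\|^2\le x^TSx\le\kappa b^2$ and $\|Kx\|\le\rho\mu\|x\|\le\rho b$, so $\sqrt\kappa+\rho$ is admissible. Finally, $x=z^\alpha(r)$ satisfies $x^TMx=-r_\alpha^Tx$, which gives (4). □

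For a positive definite matrix, Lemke's algorithm traces the unique solution of LCP$(q+td,M)$ as $t$ decreases to zero [8, Chapter 4]. We put $\tau=1/t$ and use homogeneity. Thus we consider

$$(z(\tau),w(\tau))=\text{the solution of LCP}(d+\tau q,M),\qquad\tau>0. \tag{5}$$

This path is defined for every $d\in R^n$. It is continuous and has finitely many linear pieces, each given by a basis. We call $\tau$ a *breakpoint with index $i$* if $z_i(\tau)=w_i(\tau)=0$. The number of breakpoints in a set $I$ is denoted by $N(I)$.

**Lemma 2** *For almost every $d$, there are finitely many breakpoints and each has exactly one index $i$. Moreover, $z_i$ is positive on one of the two adjacent pieces, and $w_i$ is positive on the other.*

**Proof.** The basic variables of a given basis are $\ell_j(d)+\tau\ell_j(q)$, where $\ell_1,\dots,\ell_n$ are independent linear forms. For every basis, exclude the hyperplanes $\ell_j(d)=0$. Also exclude the hyperplanes $\ell_i(d)\ell_j(q)=\ell_j(d)\ell_i(q)$ with $i\ne j$ and $\ell_i(q)\ne0$. Then no basic variable vanishes identically, and no two vanish at the same $\tau$. A basic variable that vanishes changes sign, so the adjacent bases differ in the index $i$. □

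Consequently the algorithm makes one pivot per breakpoint, and one more to remove $t$ from the basis. Define

$$J(\tau)=\{i\mid0<w_i(\tau)\le1/2\}.$$

**Lemma 3** *For every measurable $I\subset(0,\infty)$,*

$$E\,N(I)\le4\lambda\sup_{d\in[1,4]^n}\int_I\sum_{i\in J(\tau)}|w_i'(\tau)|\,d\tau .$$

**Proof.** Fix $i$. Delete row and column $i$ from (5), and let $z^{(i)}(\tau)$ be the solution of the smaller problem, extended by zero. The piecewise linear function

$$g_i(\tau)=\tau q_i+(Mz^{(i)}(\tau))_i$$

does not depend on $d_i$. By uniqueness, $\tau$ is a breakpoint with index $i$ exactly when $g_i(\tau)=-d_i$. Moreover, $w_i=d_i+g_i$ wherever the right side is positive.

Changing variables on each linear piece gives

$$\int_1^3f(s)\,\#\{\tau\in I\mid g_i(\tau)=-s\}\,ds=\int_I|g_i'|\,f(-g_i)\,\mathbf 1[1\le-g_i\le3]\,d\tau .$$

Since $e^{-\lambda/2}\le1/2$, we have $f(s)\le2\lambda\int_s^{s+1/2}f$ for all $s$. Hence the last integral is at most

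$$2\lambda\int_1^4f(d_i)\int_I|w_i'(\tau)|\,\mathbf 1[i\in J(\tau)]\,d\tau\,dd_i .$$

Integrate against $\prod_{j\ne i}f(d_j)$ over $[1,3]^{n-1}$, sum over $i$, and use (3). □

The first estimate is linear in $n$. It improves when $z^*$ is nearly sparse.

**Proposition 1** *Let $\chi$ be admissible and $0<a<b$. Then*

$$E\,N([a,b])\le32\lambda\chi\nu\ln(b/a) \tag{6}$$

*holds with $\nu=n$. It also holds with $\nu=144\chi^2|T|$ for every nonempty index set $T$ such that $b\|Mz^*_{\bar T}\|\le1$. The normalization $\|M\|=1$ is not needed here.*

**Proof.** Fix $d\in[1,4]^n$ and $\tau\in[a,b]$. We first show that at most $\nu$ indices have $w_i(\tau)\le1/2$. This is trivial for $\nu=n$. In the other case put $x=z(\tau)-\tau z_T^*$ and $e=\tau Mz^*_{\bar T}$. Then $\|e\|\le1$ and

$$w(\tau)-\tau w^*=d+Mx-e. \tag{7}$$

Complementarity gives $x^T(w(\tau)-\tau w^*)\le0$. Since $x\ge0$ outside $T$,

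$$x^TMx\le-d^Tx+e^Tx\le(4\sqrt{|T|}+1)\|x\| .$$

Hence $\|Mx-e\|\le6\chi\sqrt{|T|}$. By (7), $w_i(\tau)\le1/2$ implies $(Mx-e)_i\le-1/2$. This can hold for at most $144\chi^2|T|$ indices.

On a piece with basis $\alpha$ we therefore have $|\alpha|\le\nu$ and $|J(\tau)|\le\nu$. On that piece,

$$\tau w'(\tau)=w(\tau)-d-Mz^\alpha(d).$$

By (4) and Cauchy's inequality,

$$\tau\sum_{i\in J(\tau)}|w_i'(\tau)|\le4\nu+\sqrt\nu\,\chi\|d_\alpha\|\le8\chi\nu .$$

Lemma 3 now gives (6). □

The second estimate grows like $\sqrt\kappa$ whatever the asymmetry.

**Proposition 2** *For every $a>0$, we have $E\,N([a,2a])\le90\lambda n^{3/2}\sqrt\kappa$.*

**Proof.** Rescaling $q$, we may take $I=[a,2a]=[1/2,1]$. Until the last sentence, let the components of $d$ have the untruncated density $f$.

Let $e_j$ be the $j$-th unit vector. For $i\notin\alpha$, let $W_{\alpha,i}$ be the cone generated by the vectors $-Me_j$ for $j\in\alpha$ and $e_j$ for $j\notin\alpha\cup\{i\}$. Let $v_{\alpha,i}$ be the sum of these generators. Then $\|v_{\alpha,i}\|_1\le2n$. Almost surely, the breakpoints in $I$ correspond bijectively to the pairs $(\alpha,i)$ for which $d$ belongs to

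$$X_{\alpha,i}=\{r-\tau q\mid r\in W_{\alpha,i},\ \tau\in I\}.$$

Put $\delta=1/(8\lambda n)$. Call a breakpoint *wide* if all its $n-1$ positive variables are at least $\delta$, and *narrow* otherwise. The pair $(\alpha,i)$ gives a wide breakpoint exactly when $d\in X_{\alpha,i}+\delta v_{\alpha,i}$. Translation by $\delta v_{\alpha,i}$ multiplies the density of $d$ by at least $e^{-2\lambda\delta n}\ge3/4$. Hence the number $N_0$ of narrow breakpoints in $I$ satisfies

$$E\,N_0\le\tfrac14E\,N(I). \tag{8}$$

Let $(\hat z(t),\hat w(t))=t\,(z(1/t),w(1/t))$, which solves LCP$(q+td,M)$. For two values $t,t'$, put $x=\hat z(t')-\hat z(t)$. Then

$$\hat z(t)^T\hat w(t')+\hat z(t')^T\hat w(t)=-(t'-t)d^Tx-x^TMx\le\tfrac14\kappa\|d\|^2(t'-t)^2. \tag{9}$$

Let $t_1<t_2<\cdots$ be the values in $[1,2]$ that correspond to breakpoints. Suppose that $t_{k-1}$ and $t_{k+1}$ are wide, and let $i$ be the index of $t_k$. By Lemma 2 and linearity on the adjacent pieces, $\hat z_i$ is positive at one of these two neighbors and $\hat w_i$ at the other. Both values are at least $\delta$. Thus (9) gives

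$$t_{k+1}-t_{k-1}\ge\frac{2\delta}{\sqrt\kappa\,\|d\|}.$$

These differences sum to at most $2$, so

$$N(I)\le2+2N_0+\sqrt\kappa\,\|d\|/\delta .$$

With (8) and $E\|d\|\le\sqrt{6n}$, we obtain $E\,N(I)\le4+40\lambda n^{3/2}\sqrt\kappa$. By (3), passing to the density $f_0$ at most doubles this bound. □

To reach the exact solution we must cover the whole half-line $\tau>0$. Only $n$ intervals of bounded ratio matter. Put $u_j=z_j^*+w_j^*$ and

$$Q=\{\tau>0\mid\tau u_j\notin[1/R,R]\text{ for all }j\}.$$

**Lemma 4** $E\,N(Q)\le\lambda n$.

**Proof.** Fix $d\in[1,4]^n$. The vector $x=z(\tau)-\tau z^*$ satisfies $x^TMx\le-d^Tx$. Therefore

$$\|z(\tau)-\tau z^*\|\le4\kappa\sqrt n,\qquad\|w(\tau)-\tau w^*\|\le8\kappa\sqrt n. \tag{10}$$

Let $\tau\in Q$ be interior to a piece with basis $\alpha$, and put $S=\{j\mid\tau u_j<1/R\}$. Consider $j\notin S$. By (10), $z_j^*>0$ implies $z_j(\tau)>0$, and $w_j^*>0$ implies $w_j(\tau)>1$. Hence $J(\tau)\subset S$. Also $z^*_{\bar S}$ is supported on $\alpha$, and $w^*_{\bar S}$ vanishes on $\alpha$.

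Since $q=w^*-Mz^*$, it follows that

$$w'(\tau)=w^\alpha(q)=w^*_{\bar S}+w^\alpha(w_S^*-Mz_S^*).$$

The first term vanishes on $J(\tau)$. Applying (4) with $\chi=\kappa$ to the second term gives

$$\sum_{i\in J(\tau)}|w_i'(\tau)|\le2\kappa\sqrt n\sum_ju_j\,\mathbf 1[\tau u_j<1/R].$$

The integral of the right side over $(0,\infty)$ is at most $2\kappa n^{3/2}/R\le n/4$. Now apply Lemma 3. □

## 3. Algorithms

We first treat Lemke's algorithm itself, then warm starts, and then the nonlinear problem.

### 3.1. Lemke's method with a random covering vector

**Algorithm 1:**

> Draw $d$ according to (2), and form the tableau of $w=q+td+Mz$;
> **if** $q\ge0$ **then** stop with $z=0$;
> pivot $t$ into the basis in a row that maximizes $-q_i/d_i$;
> **while** $t$ is basic **do**
> &emsp;increase the complement of the variable that last left the basis;
> &emsp;pivot by the minimum ratio test, preferring $t$ in a tie
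> **endwhile**

Apart from the first line, this is the usual algorithm. The residual $\|\min(z,q+Mz)\|_\infty$ is initially $\theta=\|q^-\|_\infty$, and along the path it is at most $3t$.

**Theorem 1** *Let $M$ be positive definite and let $q$ be arbitrary. Put*

$$\omega=\min\{\sqrt\kappa+\rho,\ \sqrt{n\kappa}\}\le2\sqrt{\kappa\min(n,\kappa)} .$$

*(a) For $0<\varepsilon<1$, Algorithm 1 reduces the residual to $\varepsilon\theta$ in $O(n\omega\lambda\log(2/\varepsilon))$ expected pivots.*

*(b) It finds the exact solution in $O(n^2\omega\lambda\Lambda)$ expected pivots.*

**Proof.** By Lemma 1 and Propositions 1 and 2, every interval $[a,2a]$ contains $O(n\omega\lambda)$ breakpoints in expectation.

We may assume $\theta>0$. There is no breakpoint with $\tau<1/\theta$, because there $d+\tau q>0$. Covering $[1/\theta,\,3/(\varepsilon\theta)]$ by intervals of ratio $2$ proves (a).

The complement of $Q$ is a union of at most $n$ intervals of ratio $R^2$. It is therefore covered by $O(n\Lambda)$ intervals of ratio $2$. Together with Lemma 4, this proves (b). □

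**Remark 1** Let $M$ be a P-matrix with $\|M\|=1$, and redefine $\kappa=\max_\alpha\|M_{\alpha\alpha}^{-1}\|$. Solutions are still unique, and (4) holds with $\chi=\kappa$. The solution $z$ is a piecewise linear, $\kappa$-Lipschitz function of the constant vector, so (10) also holds. Lemmas 2–4 and the case $\nu=n$ of Proposition 1 use nothing else. Hence Theorem 1 holds for P-matrices with $\omega=\kappa$.

### 3.2. Warm starts

Let $\alpha$ be any complementary basis. Interchanging the names of $z_j$ and $w_j$ for $j\in\alpha$ transforms (1) into LCP$(\tilde q,\tilde M)$, in variables $\tilde z,\tilde w$. We call the indices in the support of its solution $\tilde z^*$ *wrong*, and denote their number by $h(\alpha)$. Each wrong index has a nonbasic variable that is positive at the solution. Every pivoting method started from $\alpha$ therefore needs at least $h(\alpha)$ pivots to solve (1).

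**Lemma 5** *If $x^T\tilde Mx\le b\|x\|$ with $b\ge0$, then $\|x\|\le2\kappa b$ and $\|\tilde Mx\|\le\kappa b$. Moreover, $\|\tilde M\|\le2\kappa$.*

**Proof.** We have $2\kappa\,x^TMx\ge\|x\|^2+\|Mx\|^2$ for all $x$. Both sides are unchanged when corresponding components of $x$ and $Mx$ are interchanged. Hence $\tilde M$ satisfies the same inequality. This gives the bounds on $\|x\|$ and $\|\tilde M\|$. It also gives $\|\tilde Mx\|^2\le2\kappa b\|x\|-\|x\|^2\le\kappa^2b^2$. □

The following algorithm restarts the path and keeps only those exchanges that are certainly correct. Here $\kappa$ may be any known upper bound on the condition number.

**Algorithm 2:**

> Choose a complementary basis $\alpha$;
> **while** the constant vector $\tilde q$ of $\alpha$ has a negative component **do**
> &emsp;$\theta:=\|\tilde q^-\|_\infty$; $\ \bar t:=\theta/R^4$;
> &emsp;run Algorithm 1 on LCP$(\tilde q,\tilde M)$ with a new $d$ until $t=\bar t$, reaching a point $\tilde z$;
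> &emsp;$U:=\{j\mid\tilde z_j>R\bar t\}$;
> &emsp;pivot to the basis that differs from $\alpha$ exactly on $U$, and call it $\alpha$
> **endwhile**

**Theorem 2** *Let $M$ be positive definite with $\|M\|=1$, let $q$ be arbitrary, and let $\alpha$ be a complementary basis with $h(\alpha)=h\ge1$.*

*(a) For $0<\varepsilon<1$, Algorithm 1 applied to LCP$(\tilde q,\tilde M)$ reduces the residual by the factor $\varepsilon$ in $O(h\kappa^3\lambda\log(2/\varepsilon))$ expected pivots.*

*(b) Algorithm 2 finds the exact solution in $O(h\kappa^3\lambda\Lambda)$ expected pivots. Its final basis differs from the initial one exactly in the $h$ wrong indices.*

**Proof.** By Lemma 5, $\kappa$ is admissible for $\tilde M$. Part (a) follows from Proposition 1, with $T$ the set of wrong indices.

For (b), consider one pass through the loop, and put $\zeta=\|\tilde z^*\|_\infty$. We have $\tilde q=\tilde w^*-\tilde M\tilde z^*$ and

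$$(\tilde z^*)^T\tilde M\tilde z^*=-\tilde q^T\tilde z^*\le\sqrt n\,\theta\|\tilde z^*\|.$$

Lemma 5 therefore gives $\zeta/R\le\theta\le R\zeta$.

The vector $x=\tilde z-\tilde z^*$ satisfies $x^T\tilde Mx\le\bar t\|d\|\|x\|$, so $\|x\|\le R\bar t$. Hence every index in $U$ is wrong, and $U$ contains every $j$ with $\tilde z_j^*>2R\bar t$. The pass thus removes $U$ from the set of wrong indices and leaves the other components of $\tilde z^*$ unchanged. The new value of $\zeta$ is at most

$$2R\bar t\le2\zeta/R^2\le\zeta/R. \tag{11}$$

In particular $U\ne\emptyset$, so there are at most $h$ passes.

Put $T=\{j\mid\tilde z_j^*\ge\zeta/R^6\}$. Then $\|\tilde M\tilde z^*_{\bar T}\|\le\zeta/R^5\le\bar t$. Apply Proposition 1 on $[1/\theta,1/\bar t\,]$. Conditionally on the earlier passes, the expected number of breakpoints is $O(|T|\kappa^3\lambda\Lambda)$.

One further pivot removes $t$ and gives a complementary basis that is valid at $\bar t$. Undoing the exchanges outside $U$ takes at most as many pivots as there were breakpoints. These diagonal pivots are possible because every transformed matrix is positive definite.

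By (11), each of the $h$ wrong indices belongs to $T$ in at most seven passes. Summing over the passes proves (b). □

### 3.3. Application to Newton's method

Let $F$ be continuously differentiable and strongly monotone on $R^n_+$ with modulus $\mu_F$. Consider the problem

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0 .$$

At $x^k$, the method of [18, Algorithm 2] solves LCP$(F(x^k)-M_kx^k,M_k)$, where $M_k$ is the Jacobian of $F$ at $x^k$. It then performs an Armijo search on a merit function. If the diagonal parameters of that function are less than $4\mu_F$, the iterates converge to the solution $x^*$ from every $x^0\ge0$ [18, Theorem 2]. In particular, $\kappa=\sup_k\|M_k\|/\mu_F$ is finite.

Let $h_K$ be the least value of $\sum_{k=1}^K|\alpha_k\triangle\alpha_{k-1}|$ over all sequences of complementary bases in which $\alpha_0=\emptyset$ and $\alpha_k$ solves the $k$-th subproblem. Here $\triangle$ is the symmetric difference.

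**Corollary 1** *Under these assumptions, solve each normalized subproblem by Algorithm 2 of Section 3.2, with this $\kappa$, starting from the preceding final basis (initially $\emptyset$). Then the Newton iterates are unchanged, and the first $K$ iterations use $O(h_K\kappa^3\lambda\Lambda)$ expected pivots in total. If $x^*$ is strictly complementary, then $h_K$ is bounded as $K\to\infty$.*

**Proof.** A basis solves a subproblem exactly when it contains the support of that subproblem's $z^*$ and avoids the support of its $w^*$. By Theorem 2(b), the status of an index changes only when this condition forces it to. This minimizes the number of changes for every index, so the numbers of wrong indices add up to $h_K$.

The solutions of the subproblems converge to $(x^*,F(x^*))$. Under strict complementarity, the basis is therefore eventually constant. □

## 4. Lower bounds I

In this section we show that Theorem 1(b) has the correct order in $n$ and $\kappa$, apart from logarithms.

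**Theorem 3** *There are absolute constants $c,C>0$ with the following property. If $n\ge C\Lambda^4$ and $\kappa\ge C\Lambda^6$, then some positive definite problem of order $n$ and condition number at most $\kappa$ requires at least*

$$c\,n^2\sqrt{\kappa\min(n,\kappa)}\,/\Lambda^3$$

*expected pivots of Algorithm 1.*

The construction amplifies part of the covering vector into a large signal. It folds this signal many times, at each of nearly $n$ scales of $\tau$, and sends the result through long chains of variables. The main constraint is that all three steps together must form a contraction.

### 4.1. Networks

A *network* consists of finitely many nodes, each declared *linear* or *folding*, a vector $p$, and a matrix $G$ with

$$\|G\|\le\beta=1-\gamma,\qquad0<\gamma\le1/2 .$$

Each node has a parameter $d_j'$, and each folding node has a further parameter $d_j$. The inputs $s_j$ and outputs $y_j$ satisfy

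$$s=Gy+\tau p,\qquad y_j=\begin{cases}s_j-d_j'/\lambda&\text{if $j$ is linear},\\ |s_j+d_j|-d_j-d_j'/\lambda&\text{if $j$ is folding}.\end{cases} \tag{12}$$

By the contraction principle, (12) has a unique solution, which is continuous in $\tau$.

**Lemma 6** *For every network with at most $n/2$ nodes, there is a positive definite problem of order $n$ and condition number at most $81\lambda^2/\gamma$ with the following property. The parameters $d_j,d_j'$ are distinct components of its covering vector. If this vector lies in $[1,3]^n$, then every $\tau\ge1$ at which $s_j+d_j=0$ for a folding node $j$ is a breakpoint with index $j$.*

**Proof.** Suppose first that all nodes are folding. In variables $(z,v)$, take

$$M=\begin{pmatrix}I&2\lambda G\\-2\lambda I&2\lambda^2(I-G)\end{pmatrix},\qquad q^0=\begin{pmatrix}p\\-\lambda p\end{pmatrix}.$$

Put $b=\lambda v$ and $e=(I-G)b-z$. The quadratic form of $M$ equals

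$$\|b\|^2-\|Gb\|^2+\|e\|^2\ge\gamma\|b\|^2+\|e\|^2 .$$

Since $\|z\|^2+\|v\|^2\le9\|b\|^2+2\|e\|^2$, we have $\mu\ge\gamma/9$. Also $\|M\|\le9\lambda^2$.

For each linear node, delete the row and column of $z_j$. Then pad to order $n$ with an identity block and zero constants. Both bounds remain valid.

Let $(s,y)$ solve (12). Put $v=y/(2\lambda)$, and put $z_j=(s_j+d_j)^-$ at folding nodes. Use the constant vector $(d,d')+\tau q^0$. The rows of the first block equal $z_j+s_j+d_j=\max(0,s_j+d_j)$. The rows of the second block equal $d_j'+\lambda(y_j-s_j-2z_j)=0$, where $z_j=0$ at linear nodes.

It remains to make $v$ positive. Uniformly over the covering vectors under consideration, $\|v\|_\infty<K\tau$ for all $\tau\ge1$ and some $K$. Replace $v$ by $v+\tau K\mathbf 1$, and $q^0$ by $q=q^0-KM(0,\mathbf 1)$, where $\mathbf 1$ is the vector of ones. The rows are unchanged, so we have found the solution of (5). □

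A *chain* of length $m$ is a sequence of folding nodes with $s_{j+1}=\beta y_j$. We regard each $s_j$ as a function of the first input $s=s_1$.

**Lemma 7** *Suppose that $\lambda\ge36$, $A\ge1$ and $\lambda^2(2A+2)^2\le m\le1/\gamma$. Let the parameters of a chain of length $m$ be independent with density $f_0$. Then the expected number of pairs $(j,s)$ with $A<s<2A$ and $s_j(s)+d_j=0$ is at least $c\,mA\lambda$.*

**Proof.** The function $s_j(s)$ is independent of $d_j$. Its slopes are $\pm\beta^{j-1}$, and $\beta^{j-1}\ge1/4$. Hence the expected number is at least

$$\frac14\int_A^{2A}\sum_{j=1}^mE\,f_0(-s_j(s))\,ds. \tag{13}$$

Fix $s$, and put $X_j=\lambda(s_j+2)$ and $\eta_j=\lambda(d_j-2)$. Then $E\eta_j=0$ and $E\eta_j^2\le2$. Equation (12) becomes

$$X_{j+1}=\beta(Z_j-\delta_j),\qquad Z_j=|X_j+\eta_j|-\eta_j,\qquad\delta_j=d_j'-2\lambda\gamma/\beta\in[1/2,3].$$

We use this formula also to define $X_{m+1}$. The variables $X_j,\eta_j,\delta_j$ are independent.

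Jensen's inequality gives $E[Z_j\mid X_j]\ge|X_j|$. Moreover,

$$Z_j^2=X_j^2+4\eta_j\min(X_j+\eta_j,0).$$

Since $E\eta_j=0$ and $\min(\cdot,0)$ is 1-Lipschitz, we get $E[Z_j^2\mid X_j]\le X_j^2+8$. It follows that

$$E[X_{j+1}^2\mid X_j]\le X_j^2-|X_j|+17 .$$

Summing, and using $X_1^2\le m$, we obtain $\sum_{j\le m}E|X_j|\le18m$. By Markov's inequality, $\sum_{j\le m}\Pr(|X_j|\le36)\ge m/2$. On the event $|X_j|\le36$ we have $f_0(-s_j)\ge\lambda e^{-36}/2$. Substituting in (13) finishes the proof. □

### 4.2. Proof of Theorem 3

Put

$$\gamma=\frac{81\lambda^2}{\kappa},\quad k=\Big\lfloor\frac n6\Big\rfloor,\quad m=\min\{k,\lfloor1/\gamma\rfloor\},\quad P=\Big\lfloor\frac km\Big\rfloor,\quad A=40\Lambda .$$

By taking $C$ large, we make $m/\Lambda^4$ and $n$ larger than any prescribed constant. In particular, the hypotheses of Lemma 7 hold. We build a network in three parts, each with at most $k$ nodes.

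*The source.* Take $k$ linear nodes with $s_j=\beta^2y_j$. Their outputs are $y_j=-d_j'/(\lambda(1-\beta^2))$. The signal $B=-\sqrt{\gamma/k}\sum_jy_j$ does not depend on $\tau$. It lies in $[B_0,3B_0]$, where

$$\frac{\sqrt{k/\gamma}}{2\lambda}\le B_0=\frac{\sqrt{\gamma k}}{\lambda(1-\beta^2)}\le\frac{\sqrt{k/\gamma}}{\lambda}. \tag{14}$$

The linear map $y\mapsto(\beta y,B)$ has norm at most $1$, because $\beta^2+\gamma\le1$.

*The folding circuit.* Define the integer $\ell$ by

$$2^\ell\le\frac{B_0}{24A\sqrt P}<2^{\ell+1}. \tag{15}$$

Since $B_0/\sqrt P\ge m/(2\lambda)$ and $B_0\le\sqrt{n\kappa}$, we have $1\le\ell\le\Lambda$. Let $H$ be the largest power of $2$ with $H(\ell+4)\le k$. Then $H\ge2$ and $H\ge cn/\Lambda$. For $r=1,\dots,H$, let $I_r=[L_r,2L_r]$, where $L_r=2^{-r}B_0$.

We first describe an ideal circuit with one input $x$. Its gates are of three types, with fixed constants $a,a'$:

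$$\xi\mapsto(\min(\xi,a),\max(\xi,a)),\qquad\xi\mapsto a'-|\xi-a|,\qquad(\xi,\xi')\mapsto\max(\xi,\xi').$$

1. A balanced binary tree of gates of the first type splits at the common endpoints of the intervals $I_r$. For $x\in\bigcup_rI_r$, its $r$-th output is the projection of $x$ onto $I_r$.
2. The $r$-th output passes through $\ell$ gates of the second type. The first is $\xi\mapsto L_r/2-|\xi-3L_r/2|$. The others are $\xi\mapsto a-|\xi-a|$ with $a=L_r/4,\dots,L_r/2^\ell$.
3. A balanced binary tree of gates of the third type takes the maximum of the $H$ results.

Call the output $\psi(x)$. The $r$-th result vanishes outside $I_r$. Hence on $I_r$ the function $\psi$ has $2^\ell$ linear pieces, each running between $0$ and $2^{-\ell}L_r$. The depth of the circuit is $D=2\log_2H+\ell\le3\Lambda$, and every gate output is used once.

Next we realize this circuit in the network. The maximum and minimum of $\xi,\xi'$ are

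$$\frac1{\sqrt2}\left(\frac{\xi+\xi'}{\sqrt2}\pm\left|\frac{\xi-\xi'}{\sqrt2}\right|\right).$$

Hence each gate has the form $\xi\mapsto V\sigma(U\xi+b)+b'$ with $\|U\|,\|V\|\le1$. Here $\sigma$ acts on one or two coordinates. It takes the absolute value of one and leaves the other, if present, unchanged. We use a folding node for the first coordinate and a linear node for the second. This requires at most $H(\ell+4)$ nodes.

In layer $l$, a gate with incoming value $\xi$ gives its nodes the inputs $s=\beta U\xi+\tau\beta^lb$. Its outgoing value is $Vy+\tau\beta^lb'$. The first gate receives $B$. Let $Y(\tau)$ be the outgoing value of the last gate.

If the parameters $d_j,d_j'$ of these nodes were zero, we would have $Y=\beta^D\tau\psi(B/\tau)$. The parameters change each node output by at most $9$, and hence each gate output by at most $13$. All gates are nonexpansive in the maximum norm. Therefore

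$$|Y(\tau)-\beta^D\tau\psi(B/\tau)|\le13D\le A. \tag{16}$$

*The chains.* Attach $P$ chains of length $m$, each with first input $s_1=\beta Y/\sqrt P$.

We check that $\|G\|\le\beta$. The outputs of the source feed the source and the first layer. The outputs of each layer feed the next layer or the heads of the chains. Each chain node feeds its successor. Each of these maps is $\beta$ times a linear map of norm at most $1$, and their target sets are disjoint. The constant terms form $\tau p$. Hence Lemma 6 applies, and gives a problem with condition number at most $\kappa$.

*Counting.* Put $x=B/\tau$. As $\tau$ ranges over $[1,\infty)$, the point $x$ passes through every $I_r$. At a zero of $\psi$, (16) gives $s_1\le A$. At a peak of $\psi$ in $I_r$, (15) gives

$$\tau\psi(x)=B\psi(x)/x\ge B_02^{-\ell-1}\ge12A\sqrt P .$$

Since $\beta^{D+1}\ge1/4$, we have $s_1\ge2A$ there. Thus, for every covering vector in $[1,3]^n$, the input $s_1(\tau)$ takes each value in $(A,2A)$ at least $H2^\ell$ times.

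By Lemmas 2, 6 and 7, the expected number of breakpoints is at least $cH2^\ell PmA\lambda$. By (14), (15) and $Pm\ge k/2$, this is at least

$$c'H\lambda B_0\,m\sqrt P\ge c''Hk\sqrt{m/\gamma}.$$

Finally, $H\ge cn/\Lambda$, $\ m\ge c\min(n,\kappa)/\lambda^2$ and $1/\gamma=\kappa/(81\lambda^2)$. Since $\lambda\le\Lambda$, the theorem follows. □

**Remark 2** The bounds of Theorems 1(b) and 3 differ by a factor $O(\Lambda^5)$. For $\kappa=n$, for example, every symmetric problem takes $O(n^{5/2}\log^2n)$ expected pivots, whereas some asymmetric problem takes $\Omega(n^3/\log^3n)$.

## 5. Lower bounds II

We now consider other choices of the covering vector. Whenever $w_j-z_j$ changes sign along the solution path of LCP$(q+td,M)$, one of $z_j,w_j$ must enter the basis. Counting sign changes therefore bounds the number of pivots from below, under any rule for resolving degeneracy.

### 5.1. Fixed covering vectors

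**Theorem 4** *Let $d>0$ and $0<\delta\le1$. There is a positive definite problem of order $n$ and condition number at most $1+\delta$ on which Lemke's algorithm with covering vector $d$ takes at least $2^{\lfloor\delta^2n/292\rfloor}-1$ pivots.*

**Proof.** Put $r=\lceil144/\delta^2\rceil$ and $m=\lfloor n/(2r+2)\rfloor\ge\lfloor\delta^2n/292\rfloor$. Label $2m$ indices with the smallest $d_j$ as $(l,+)$ and $(l,-)$, for $l=1,\dots,m$. Give each such index $j$ its own set $S_j$ of $r$ unlabeled indices.

For an unlabeled index take the row $w_i=z_i-2d_i+td_i$. For $0\le t\le2$, we then have

$$\Sigma_j:=\frac{\sum_{i\in S_j}z_i}{\sum_{i\in S_j}d_i}=2-t .$$

Put $c_1=\min_id_i$ and $c_{l+1}=c_l/(2\sqrt r)$. For $j=(l,\pm)$ take the row

$$w_j=z_j+td_j+d_j(\Sigma_j-2)\pm s_l,$$

where $s_l$ denotes the following affine expression in $z$:

$$s_1=c_1(\Sigma_j-1),\qquad s_{l+1}=\frac{z_{(l,+)}+z_{(l,-)}-c_l/2}{\sqrt r}.$$

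Along the path, $w_j-z_j=\pm s_l$. Hence $s_1=c_1(1-t)$ and $s_{l+1}=(|s_l|-c_l/2)/\sqrt r$. So $s_l$ traverses $[-c_l,c_l]$ exactly $2^{l-1}$ times as $t$ runs over $[0,2]$. This gives at least $2^m-1$ sign changes.

The matrix is $I+E_1+E_2$, where $E_1$ contains the coefficients on the sets $S_j$. Its rows have disjoint supports, each with $r$ entries of modulus at most $2/r$. Thus $\|E_1\|\le2/\sqrt r$. The matrix $E_2$ links consecutive pairs, and also has norm at most $2/\sqrt r$. Since $4/\sqrt r\le\delta/3$, the condition number is at most $(1+\delta/3)/(1-\delta/3)\le1+\delta$. □

### 5.2. Arbitrary distributions

**Theorem 5** *Let $\kappa\ge2^{18}$ and $n\ge\log_2\kappa$. For every probability distribution of positive covering vectors in $R^n$, some positive definite problem with condition number at most $\kappa$ requires at least $c\,n\sqrt\kappa/\log^4\kappa$ expected pivots of Lemke's algorithm.*

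**Proof.** Let $m\ge2$ be the largest integer with $1024\,m^44^m\le\kappa$. Then $2^m\ge c\sqrt\kappa/\log^2\kappa$ and $m+1\le\log_2\kappa$. Put $\eta=1/(16m2^m)$ and $b=(m-1)/(m+1)$.

We first build a block with indices $0,\dots,m$. Let $M_0$ be lower triangular, with diagonal entries $1+1/m$ and all entries below the diagonal equal to $2$. This is a regularization of Murty's matrix [15]. We have

$$x^TM_0x=\Big(\sum_jx_j\Big)^2+\frac{\|x\|^2}{m},\qquad\|M_0\|\le4m .$$

Take $M=\Delta M_0\Delta$ with $\Delta=\mathrm{diag}(\eta,1,\dots,1)$. Then $\mu\ge\eta^2/m$ and $\|M\|\le4m$, so the condition number is at most $\kappa$.

Put $c_1=(1+b)/(2\eta)$ and $c_{j+1}=bc_j/2$. Define $q_0=-1$ and $q_j=-(c_1+\dots+c_j)$ for $j\ge1$.

Suppose that $d_0$ is a largest component of $d$ in the block, and rescale $t$ so that $d_0=1$. Put

$$s_j=q_j+2\eta z_0+2\sum_{1\le i<j}z_i .$$

As $t$ runs over $[0,1]$, the quantity $s_1$ runs linearly from $c_1$ to $-c_1$. Moreover,

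$$s_{j+1}=s_j+(1+b)(s_j+td_j)^--c_{j+1}.$$

Without the term $td_j$, this is the 1-Lipschitz map $s\mapsto\max(s,-bs)-c_{j+1}$. That map turns each traversal of $[-c_j,c_j]$ into two traversals of $[-c_{j+1},c_{j+1}]$. The resulting ideal value of $s_m$ therefore traverses $[-c_m,c_m]$ at least $2^{m-1}$ times.

The true value of $s_m+td_m$ differs from this ideal value by less than $2m$. On the other hand, $c_m\ge e^{-2}2^{-m}/\eta\ge2m$. Since $w_m-z_m$ has the sign of $s_m+td_m$, it changes sign at least $2^{m-1}$ times.

Now take $\lfloor n/(m+1)\rfloor$ disjoint blocks, and pad with an identity block. In each block, give the label $0$ to an index that is most likely to carry a largest component of $d$. That probability is at least $1/(m+1)$. Summing over the blocks proves the theorem. □

## 6. Concluding remarks

For positive definite problems, the condition number gives no polynomial bound on Lemke's algorithm with a fixed covering vector. With the random covering vector (2), it determines the worst-case expected number of pivots up to logarithmic factors, in the range of Theorem 3. For a bounded condition number and a fixed relative accuracy, the expected count is $O(n\log n)$. This is close to the linear growth reported in [18], although those runs did not use the distribution (2).

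All our bounds count pivots in exact arithmetic. They are polynomial in $\kappa$, not in $\log\kappa$, and we claim no improvement on the arithmetic complexity of interior-point methods [13].

Two quantitative questions remain open here. We have not shown that the bound $n^2\sqrt\kappa$ is tight for symmetric matrices, since our lower-bound examples are asymmetric. Nor do we know whether the factor $\kappa^3$ in Theorem 2 can be reduced.
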